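\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Draw}{\mathrm{Draw}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Intersectional Fairness in Reinforcement Learning:\\ A Short Proof by Random Playout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eaton, Hussing, Kearns, Roth, Sengupta and Sorrell give oracle-efficient algorithms for reinforcement learning (RL) under exponentially many group constraints, when the MDP is tabular or the groups have a separator set of size $d$. Their proof imports two regret theorems for Follow the Perturbed Leader, each resting on a stability analysis. We give one self-contained proof for both settings. Its only nonstandard step is an inequality about two actions and one coin flip, and the regret bound is the telescoping sum of this inequality. There is no be-the-leader lemma, no stability estimate and no noise parameter to tune. For a class $\cG$ of groups, the leading factor in the number of rounds falls from $d^{3/2}\log|\cG|$ to $d\log|\cG|$. For a tabular MDP with state space $\cS$, it falls from $|\cS|^6$ to $|\cS|\log|\cG|$.
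\end{abstract}

\section{Introduction}

When the states of an MDP stand for people or places, a policy with high total reward may still leave some population with almost nothing. One remedy is to require that every group in a class $\cG$ receive reward at least $\alpha$. If $\cG$ contains all intersections of a list of attributes, there are too many such constraints to write down.

\citet{eaton2025} treat this problem as a zero-sum game between a learner, who chooses policies, and a regulator, who chooses Lagrange multipliers. Their main result is that an approximate equilibrium can be found in polynomially many rounds, given an oracle for unconstrained RL and an oracle for offline optimization over $\cG$. This is their Theorem 3.2 together with its two instantiations, Corollaries 3.4 and 3.7, whose rates are in their Lemmas 3.3 and 3.6.

Passing from low regret to equilibrium takes one line. The difficulty is to show that the regulator can have low regret while accessing $\cG$ only through the oracle, and for this they cite earlier theorems. In this paper we prove it directly. The regulator fills in the rounds still to come with random signs on the separator set and follows the leader. We show that the leader's cost in a round is at most the expected increase in the optimal total cost when that round's signs are replaced by its real costs. These increases telescope.

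\subsection{Our Results}

Let $C$ bound the multipliers, let $\epsilon$ be the error of the RL oracle, and let $\delta$ be the failure probability.
\begin{enumerate}
\item If $\cG$ has a separator set of size $d$, then an $(\epsilon+\gamma)$-approximate equilibrium is reached in
\[
O\big(C^2(d\log|\cG|+\log(1/\delta))/\gamma^2\big)
\]
rounds, for any state space. The bound of \citet{eaton2025} has $d^{3/2}$ in place of $d$. See Section~\ref{sec:sep}.
\item Tabular MDPs are the special case $d=|\cS|$, where their bound has $|\cS|^6$ in place of $|\cS|\log|\cG|\le|\cS|^2$. In this case, and also for groups defined on Boolean features, the multipliers can be written as short explicit lists. See Section~\ref{sec:tab}.
\end{enumerate}
The proof of the first result consists of Lemma~\ref{lem:step} and Appendices~\ref{app:minmax} and~\ref{app:regret}. Its only outside ingredient is Hoeffding's lemma.

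Two points in the original formulation need repair, whichever proof is used. First, the regulator must be allowed to play $\lambda=0$, since its regret is measured against that choice too. Second, the learner must respond to the regulator's \emph{mixed} strategy. The pseudocode of \citet{eaton2025} passes it a single random draw, and read literally this fails already with two groups. We represent the mixed strategy by a sampler, because in general no approximate equilibrium has a short list of nonzero multipliers. Both examples are in Appendix~\ref{app:mixed}.

Our regulator also uses different noise from theirs. Nothing is lost by this: Appendix~\ref{app:noise} shows that the same inequality handles their Laplace and uniform noise.

\subsection{Related Work}

\subsubsection{Constrained Learning as a Zero-Sum Game}
Playing a no-regret algorithm against best responses is the method of \citet{freund1996}, and Theorem~\ref{thm:minmax} is their argument. It was applied to fair classification by \citet{agarwal2018} and to constrained RL by \citet{miryoosefi2019}. \citet{kearns2018} treat large classes of groups. They also sample a perturbed leader many times before the opponent responds, as we do in Corollary~\ref{cor:explicit}.

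\subsubsection{Oracle-Efficient Online Learning}
The standard analysis of Follow the Perturbed Leader (FTPL) is that of \citet{kalai2005}. It bounds the regret of an algorithm that sees one round ahead (``be the leader''), uses the density of the noise to show that the law of the leader changes slowly (``stability''), and balances the two errors. The earlier proofs for separator sets that we know all go through stability. \citet{syrgkanis2016}, from whom we take the idea of placing noise on the separator, obtain regret $O(d^{3/4}\sqrt{T\log|\cG|})$. The shortest stability arguments we know are those of \citet{dudik2020}, who bound the probability of a switch in each coordinate, and \citet{wang2022}, who bound a ratio of probabilities under Laplace noise. Both give $O(d\sqrt T)$ in the worst case.

\citet{block2025} obtain $O(\sqrt{dT\log(T|\cG|)}+d\log(T|\cG|))$ from a stability theorem for minimizers of Gaussian processes. Our rate $O(\sqrt{dT\log|\cG|})$ was therefore known up to logarithmic factors, and our contribution is the proof. Recent analyses of Gaussian FTPL need no separator, but assume i.i.d.\ or smoothed contexts \citep{buzaglo2026,voitovych2026}. The states visited by a best-responding learner need not be either.

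\subsubsection{Random Playout}
Replacing the future by noise, and using the expected optimum as a potential, is the random playout method. \citet{rakhlin2012} develop it in general and derive versions of FTPL from it, and our potential is of their type. Random-walk perturbations also appear in \citet{devroye2013}. Restricting an optimum to two candidates is a device familiar from contraction inequalities for Rademacher averages \citep{maurer2016}. What we add is Lemma~\ref{lem:step}: on a separator set, the plain leader satisfies the inequality that random playout requires, for arbitrary bounded costs.

\section{Model and Preliminaries}

We use the model of \citet{eaton2025}. An episodic MDP has state space $\cS$, horizon $H$, rewards $r(s,a)\in[0,1]$ and policy class $\Pi$. The groups form a finite class $\cG$ of at least two functions $g:\cS\to\{0,1\}$. For a distribution $D\in\Delta\Pi$ over policies, we write $(s,a)\sim D$ for the state and action at a uniformly random time in one episode of a policy drawn from $D$. The total reward and the reward of group $g$ are
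\[
V^{tot}(D)=H\,\E_{(s,a)\sim D}[r(s,a)],\qquad V^g(D)=H\,\E_{(s,a)\sim D}[r(s,a)g(s)].
\]
Given $\alpha\in[0,H]$, the \emph{minimax reward problem} asks to maximize $V^{tot}$ subject to $V^g\ge\alpha$ for all $g\in\cG$. Its Lagrangian, divided by $H$, is
\[
U(D,\lambda)=\E_{(s,a)\sim D}[r_\lambda(s,a)],\qquad
r_\lambda(s,a)=r(s,a)+\sum_{g\in\cG}\lambda^g\Big(r(s,a)g(s)-\frac{\alpha}{H}\Big).
\]
It is affine in each argument. The learner maximizes $U$ over $\Delta\Pi$, and the regulator minimizes it over $\Lambda=\{\lambda\in\R_+^{\cG}:\|\lambda\|_1\le C\}$. The vertex set of $\Lambda$ is $\cV=\{0\}\cup\{Ce_g:g\in\cG\}$, and we put $N=|\cV|=|\cG|+1$. For a function $L$ on $\cV$, we write $\min L$ for $\min_{v\in\cV}L(v)$.

\begin{definition}[Regulator's Regret]
The regret of a sequence $(D_t,\lambda_t)_{t=1}^T$ is
\[
\Reg=\sum_{t=1}^TU(D_t,\lambda_t)-\min_{\lambda\in\Lambda}\sum_{t=1}^TU(D_t,\lambda).
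\]
\end{definition}

\begin{definition}[$\nu$-Approximate Equilibrium]
A pair $(\hat D,\hat\lambda)$ is a $\nu$-approximate equilibrium if
\[
\sup_DU(D,\hat\lambda)-\nu\;\le\;U(\hat D,\hat\lambda)\;\le\;\min_{\lambda\in\Lambda}U(\hat D,\lambda)+\nu.
\]
\end{definition}

\begin{definition}[Separator; \citealp{goldman1993}]
States $x_1,\dots,x_d$ form a separator for $\cG$ if any two distinct groups disagree on some $x_j$.
\end{definition}

We use one standard concentration bound \citep[see][Appendix A]{cesa2006}.

\begin{fact}\label{fact}
Let each of $M_1,\dots,M_p$ be a sum of $n$ martingale differences, where each difference lies, conditionally on the past, in an interval of length $2$. Then $\E\max_iM_i\le\sqrt{2n\ln p}$, and $\max_iM_i\le\sqrt{2n\ln(p/\delta)}$ with probability at least $1-\delta$.
\end{fact}
Indeed, Hoeffding's lemma gives $\E e^{\theta\max_iM_i}\le\sum_i\E e^{\theta M_i}\le pe^{n\theta^2/2}$ for $\theta>0$. The two claims follow by Jensen's and Markov's inequalities.

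\subsection{Oracles}

\begin{definition}[OPT Oracle]
For states $s_{1:n}$ and real weights $y_{1:n}$, the oracle $\OPT(s_{1:n},y_{1:n})$ returns a group $g\in\cG$ minimizing $\sum_iy_ig(s_i)$. Ties may be broken by any rule.
\end{definition}

\begin{definition}[Learner's Best Response Oracle]
Given the MDP with reward $r_\lambda$, the oracle $\mathcal O_\epsilon(\lambda)$ returns $D$ with $U(D,\lambda)\ge\sup_{D'}U(D',\lambda)-\epsilon$.
\end{definition}

A \emph{sampler} for $\lambda\in\Lambda$ is a procedure that outputs a random vertex $v\in\cV$ with mean $\lambda$. Since $r_\lambda=\E\,r_v$, one draw per episode simulates the MDP required by $\mathcal O_\epsilon(\lambda)$, with bounded random rewards of the correct mean.

\section{Algorithms and Theoretical Results}

We first state the outer loop and its guarantee for an arbitrary regulator. We then give the regulator and its regret bound, and finally specialize to tabular MDPs.

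\begin{algorithm}[H]
\caption{Best Response versus No Regret}\label{alg:outer}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE The regulator chooses $\lambda_t\in\Lambda$ based on the earlier rounds
\STATE The learner replies with $D_t=\mathcal O_\epsilon(\lambda_t)$
\ENDFOR
\STATE \textbf{return} $\hat D=\frac1T\sum_tD_t$ and $\hat\lambda=\frac1T\sum_t\lambda_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximate Min-Max]\label{thm:minmax}
If $\Reg\le\gamma T$, then Algorithm~\ref{alg:outer} returns an $(\epsilon+\gamma)$-approximate equilibrium.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minmax}.
\end{proof}

\subsection{Large State Spaces and Separator Sets}\label{sec:sep}

\begin{algorithm}[H]
\caption{Random Playout Regulator, round $t$}\label{alg:reg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} separator $x_{1:d}$, stored pairs $(s_i,y_i)$ for $i<t$
\STATE Play the mean $\lambda_t$ of the following sampler $\Draw_t$:
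\STATE \quad Draw independent $Z_0,\dots,Z_d$, each a sum of $T-t$ independent uniform $\pm2$ steps
\STATE \quad Let $g=\OPT\big((s_{1:t-1},x_{1:d}),\,(y_{1:t-1},Z_{1:d})\big)$
\STATE \quad Output $Ce_g$ if $\sum_{i<t}\big(y_ig(s_i)-\frac\alpha H\big)+Z_0+\sum_{j=1}^dZ_jg(x_j)<0$, and $0$ otherwise
\STATE On receiving $D_t$, sample $(s_t,a_t)\sim D_t$, and store $s_t$ and $y_t=r(s_t,a_t)$
\end{algorithmic}
\end{algorithm}

To analyze Algorithm~\ref{alg:reg}, give each vertex a code $\phi(v)\in\{0,1\}^{d+1}$ and a cost $c_t(v)$:
\begin{align*}
\phi(0)&=0, & \phi(Ce_g)&=(1,g(x_1),\dots,g(x_d)),\\
c_t(0)&=0, & c_t(Ce_g)&=y_tg(s_t)-\alpha/H.
\end{align*}
The codes are distinct because $x_{1:d}$ is a separator. The costs lie in $[-\alpha/H,\,1-\alpha/H]$, an interval of length $1$, and we extend them linearly to $\Lambda$. In this notation, $\Draw_t$ outputs a vertex $v$ minimizing $\sum_{i<t}c_i(v)+\langle Z,\phi(v)\rangle$. One step of the noise is the random function
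\[
\xi(v)=\langle z,\phi(v)\rangle,\qquad z\text{ uniform on }\{-2,2\}^{d+1}.
\]

\begin{lemma}[One Step]\label{lem:step}
Let $L,c:\cV\to\R$, where $c$ takes values in an interval of length $1$. If $v$ minimizes $L$, then
\[
c(v)\;\le\;\min(L+c)-\E\min(L+\xi).
\]
\end{lemma}
\begin{proof}
Let $w$ minimize $L+c$. If $w=v$, the claim follows from $\E\min(L+\xi)\le\E[L(v)+\xi(v)]=L(v)$.

Otherwise the codes of $v$ and $w$ differ in some bit $j$. Let $u$ be whichever of $v,w$ has this bit equal to $1$ when $z_j=-2$, and the other one when $z_j=2$. Bit $j$ contributes $-1$ to $\E\,\xi(u)$. The other bits contribute $0$, because $u$ depends only on $z_j$. Since $L(u)\le L(w)$,
\[
\E\min(L+\xi)\;\le\;\E[L(u)+\xi(u)]\;\le\;L(w)-1\;\le\;L(w)+c(w)-c(v).\qedhere
\]
\end{proof}

\begin{lemma}[Random Playout Regret]\label{lem:regret}
Against any learner, whose choice of $D_t$ may depend on $\lambda_t$ and the entire past, Algorithm~\ref{alg:reg} satisfies
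\[
\Reg\le C\sqrt{2(d+1)T\ln N}+C\sqrt{2T\ln(N/\delta)}
\]
with probability at least $1-\delta$. The right side is at most $\gamma T$ when
\begin{equation}\label{eq:T}
T\ge\frac{4C^2}{\gamma^2}\Big((d+2)\ln N+\ln\frac1\delta\Big).
\end{equation}
\end{lemma}
\begin{proof}
We sum Lemma~\ref{lem:step} over the rounds; see Appendix~\ref{app:regret}.
\end{proof}

\begin{theorem}[Approximate Minimax with Separator Sets]\label{thm:main}
Let $\cG$ have a separator of size $d$, and let $T$ satisfy \eqref{eq:T}. With probability at least $1-\delta$, Algorithm~\ref{alg:outer} with the regulator of Algorithm~\ref{alg:reg} returns an $(\epsilon+\gamma)$-approximate equilibrium. It makes $T$ calls to $\mathcal O_\epsilon$, and the regulator samples $T$ episodes. Each draw from the sampler for $\lambda_t$ or $\hat\lambda$ costs one call to $\OPT$ on at most $T+d$ states and $O(dT)$ further operations.
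\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:regret} with Theorem~\ref{thm:minmax}. To sample from $\hat\lambda$, run $\Draw_t$ for a uniformly random $t$.
\end{proof}

Taking $\epsilon=\gamma=\nu/2$ gives a $\nu$-approximate equilibrium. An $\OPT$ oracle with additive error $\epsilon'$ also suffices: the proof of Lemma~\ref{lem:step} then has $L(u)\le L(w)+\epsilon'$, which adds $C\epsilon'$ to the final error.

\subsection{Tabular MDPs and Boolean Features}\label{sec:tab}

In a tabular MDP the whole state space is a separator, so Theorem~\ref{thm:main} applies with $d=|\cS|$. After the weights of equal states are added together, $\OPT$ is the linear optimization oracle that \citet{eaton2025} use in this setting.

Here we can also replace the samplers by explicit vectors. Let $K$ be the number of distinct membership vectors $(g(s))_{g\in\cG}$ as $s$ ranges over $\cS$. Then $K\le|\cS|$. If the groups depend on $n$ Boolean features, as intersections of $n$ attributes do, then $K\le2^n$ for any state space.

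\begin{corollary}[Approximate Minimax with Explicit Multipliers]\label{cor:explicit}
Let $T$ satisfy \eqref{eq:T}, and let $m\ge2C^2\gamma^{-2}\ln((K+1)T/\delta)$. Suppose that in place of $\lambda_t$ the regulator plays the average $\tilde\lambda_t$ of $m$ independent outputs of $\Draw_t$. Then with probability at least $1-2\delta$, Algorithm~\ref{alg:outer} returns an $(\epsilon+2\gamma)$-approximate equilibrium, using $T$ calls to $\mathcal O_\epsilon$ and $mT$ calls to $\OPT$.
\end{corollary}
\begin{proof}
Put $f_{s,y}(\lambda)=\frac1C\sum_g\lambda^g(yg(s)-\alpha/H)$. For $y\in\{0,1\}$ there are at most $K+1$ such linear functions, each with values in an interval of length $1$ on $\Lambda$. Apply Fact~\ref{fact} to the $m$ draws of each round, with failure probability $\delta/T$. With probability at least $1-\delta$, we get $f_{s,y}(\tilde\lambda_t)\le f_{s,y}(\lambda_t)+\gamma/C$ for all $s$, $t$ and $y\in\{0,1\}$.

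Both sides are affine in $y$, so this holds for all $y\in[0,1]$. Hence $r_{\tilde\lambda_t}\le r_{\lambda_t}+\gamma$ everywhere, and playing $\tilde\lambda_t$ adds at most $\gamma T$ to the regret bounded in Lemma~\ref{lem:regret}. Now apply Theorem~\ref{thm:minmax}.
\end{proof}

\section{Conclusion and Future Work}

Both polynomial-time guarantees of \citet{eaton2025} follow, with fewer rounds, by summing one inequality. The separator enters the argument once, to supply a bit on which two vertices differ.

\textbf{Limitations and Future Work.}~~We have not revisited their asymptotic result for general groups, which is an application of Robinson's theorem on fictitious play, or their appendix on error cancellation. Our regulator needs to know $T$ in advance, which is harmless here because \eqref{eq:T} fixes it. Lemma~\ref{lem:step} uses only one of the $d+1$ signs drawn for a round. It would be interesting to know when fewer signs suffice, since this would reduce the dependence on $d$.

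\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:minmax}}\label{app:minmax}

Since $U$ is affine in each argument, the best response property and the regret bound give
\[
\sup_DU(D,\hat\lambda)\;\le\;\frac1T\sum_{t=1}^TU(D_t,\lambda_t)+\epsilon\;\le\;\min_{\lambda\in\Lambda}U(\hat D,\lambda)+\gamma+\epsilon.
\]
The value $U(\hat D,\hat\lambda)$ lies between this minimum and this supremum. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

\emph{Telescoping.} Fix any sequence of stored pairs, which determines every $c_t$ and $\lambda_t$. Let $\xi_t=\langle z_t,\phi(\cdot)\rangle$ for $t=1,\dots,T$ be independent copies of $\xi$, and put
\[
\Phi_t=\E\min\big(c_1+\dots+c_t+\xi_{t+1}+\dots+\xi_T\big).
\]
By construction, $\lambda_t$ is the mean of a minimizer of $L=\sum_{i<t}c_i+\sum_{i>t}\xi_i$. Apply Lemma~\ref{lem:step} to $L$, $c_t$ and $\xi_t$, and average over $\xi_{t+1},\dots,\xi_T$. This gives $c_t(\lambda_t)\le\Phi_t-\Phi_{t-1}$. Since $\Phi_T=\min\sum_tc_t$, summing over $t$ yields
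\begin{equation}\label{eq:emp}
\sum_tc_t(\lambda_t)-\min\sum_tc_t\;\le\;-\Phi_0\;=\;\E\max_{v\in\cV}\sum_{t,j}z_{t,j}\big(\tfrac12-\phi_j(v)\big)\;\le\;\sqrt{2(d+1)T\ln N}.
\end{equation}
In the equality we added $\frac12\sum_{t,j}z_{t,j}$, which has mean zero and does not depend on $v$. The last step is Fact~\ref{fact}, as each sum consists of $(d+1)T$ independent uniform signs.

\emph{Sampling error.} For each $v\in\cV$, the variable $c_t(\lambda_t)-c_t(v)$ lies in $[-1,1]$. Conditionally on everything before $(s_t,a_t)$ is sampled, its mean is $(U(D_t,\lambda_t)-U(D_t,v))/C$. By Fact~\ref{fact}, with probability at least $1-\delta$, every $v\in\cV$ satisfies
\[
\frac1C\sum_t\big(U(D_t,\lambda_t)-U(D_t,v)\big)\;\le\;\sum_t\big(c_t(\lambda_t)-c_t(v)\big)+\sqrt{2T\ln(N/\delta)}.
\]
The minimum in the definition of $\Reg$ is attained at a vertex, so \eqref{eq:emp} gives the stated bound. Condition \eqref{eq:T} suffices because $\sqrt{2a}+\sqrt{2b}\le2\sqrt{a+b}$. \qed

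\medskip
This completes the proof of Theorem~\ref{thm:main}. The remaining two subsections only relate it to the original formulation.

\subsection{Why Mixed Strategies Are Needed}\label{app:mixed}

In both examples $H=2$, the start state has reward $0$, and the first action selects the second state. Thus $2U=V^{tot}+\sum_g\lambda^g(V^g-\alpha)$. At a $\nu$-approximate equilibrium, the gap $\sup_DU(D,\hat\lambda)-\min_\lambda U(\hat D,\lambda)$ is at most $2\nu$.

\emph{Responding to single draws fails.} Take two groups, $\alpha=3/4$ and $C>1$. For $i=1,2$, state $i$ has reward $1$ and belongs to group $i$ only. State $3$ has reward $3/4$ and belongs to both groups, so choosing it gives $2U=3/4$ against every $\lambda$. Choosing state $i\in\{1,2\}$ gives $2U=1$ against $\lambda=0$ and $2U=1+C/4$ against $Ce_i$. Exact best responses to vertices therefore never choose state $3$. Any mixture $\hat D$ of them gives some group reward at most $1/2$, so $\min_\lambda2U(\hat D,\lambda)\le1-C/4$. The gap is at least $(C-1)/8$ after any number of rounds.

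\emph{Sparse equilibria need not exist.} Take $\alpha=1$ and groups $g_b$ indexed by $b\in\{0,1\}^d$. Unreachable states $x_1,\dots,x_d$ with $g_b(x_j)=b_j$ form a separator. For each set of $2^{d-1}$ groups, the learner can choose a state of reward $1$ that belongs to exactly those groups. Under any $\hat D$ the average group reward is $1/2$, so $\min_\lambda2U(\hat D,\lambda)\le1-C/2$. If $\hat\lambda$ has at most $2^{d-1}$ nonzero entries, then some state belongs to all the corresponding groups and gives $2U=1$. The gap is then at least $C/4$. So in the generality of Theorem~\ref{thm:main}, $\hat\lambda$ cannot be returned as a list of polynomial length.

\subsection{Laplace and Uniform Noise}\label{app:noise}

\begin{lemma}
Suppose that $\Draw_t$ uses independent integrable variables $Z_0,\dots,Z_d$ whose laws do not depend on $t$ and have densities at most $\beta$. Put $\zeta(v)=\langle Z,\phi(v)\rangle$. Then the regret bound of Lemma~\ref{lem:regret} holds with $\sqrt{2(d+1)T\ln N}$ replaced by
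\[
B=2(d+1)\beta T+\E[\max\zeta-\min\zeta].
\]
\end{lemma}
\begin{proof}
Let $\Psi(L)=\E\min(L+\zeta)$. Like \citet{dudik2020}, we consider one coordinate at a time. As a function of $Z_j$ alone, $\min(L+\zeta)$ is either affine or a constant plus $\min(Z_j,\theta)$, for some threshold $\theta$. Averaging over a $\pm2$ step in $Z_j$ leaves it unchanged in the first case. In the second case it lowers it by $\frac12(2-|Z_j-\theta|)_+$, which has expectation at most $2\beta$. This holds for every $L$, so adding the $d+1$ steps in turn gives $\E\Psi(L+\xi)\ge\Psi(L)-2(d+1)\beta$.

Lemma~\ref{lem:step}, applied to $\sum_{i<t}c_i+\zeta$, now gives
\[
c_t(\lambda_t)\le\Psi\Big(\sum_{i\le t}c_i\Big)-\Psi\Big(\sum_{i<t}c_i\Big)+2(d+1)\beta.
\]
Sum over $t$, and use $\Psi(L)\le\min L+\E\max\zeta$ and $\Psi(0)=\E\min\zeta$. This bounds the left side of \eqref{eq:emp} by $B$. The sampling error is unchanged.
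\end{proof}

For the Laplace density $\frac\rho2e^{-\rho|z|}$ we have $\E e^{\pm\theta Z_j}\le e^{2\theta^2/\rho^2}$ when $0\le\theta\le\rho/2$. Since $N\le2^{d+1}$, we may take $\theta=\frac\rho2\sqrt{(\ln N)/(d+1)}$, and the argument for Fact~\ref{fact} gives $\E[\max\zeta-\min\zeta]\le6\sqrt{(d+1)\ln N}/\rho$. With the choice $\rho^2=\log|\cG|/(T\sqrt d)$ of \citet{eaton2025}, we recover their bound $B=O(d^{3/4}\sqrt{T\log|\cG|})$.

For uniform noise on $[0,1/\eta]$ we have $B\le(d+1)(2\eta T+1/\eta)$. With $d=|\cS|$ and their choice $\eta^2=C/(2|\cS|T)$, this is $O(\sqrt{C|\cS|T}+\sqrt{|\cS|^3T/C})$, so polynomially many rounds again suffice.

\end{document}
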